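\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MSY}{\textsc{msy}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Viable Shares of Maximum Sustainable Yields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
International agreements ask that every stock be fished at maximum sustainable yield (MSY), but interacting species cannot in general deliver their maxima together. We ask which shares of these maxima can be guaranteed jointly, every year, from a suitable initial state. We consider deterministic biomass models with concave per capita growth rates, positive biomass safety levels, a bounded set of safe equilibria, and one unrestricted harvesting effort per species. For $n$ target species, living among any number of others, we determine exactly the shares that can be guaranteed in all such ecosystems with at most $k$ intermediate species (in a food web, those that both eat and are eaten). The best common share is $1/n^2$ when $n\leq 2(k+1)$, and is asymptotic to $1/(4(k+1)n)$ as $n$ grows with $k$ fixed. Lotka--Volterra food webs approach the worst case. For an isolated predator--prey couple, the best common share is $(3-\sqrt5)/2$. We illustrate the results on the Peruvian hake--anchovy couple.
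\end{abstract}

\section{Introduction}

At Johannesburg in 2002, States committed themselves to bring fish stocks to maximum sustainable yield (MSY), and also called for management at the level of ecosystems. \citet{EVY} point out the tension between these two goals. Using viability theory \citep{Aubin}, they define \emph{ecosystem viable yields} (EVY), catches that can be guaranteed every year while all biomasses stay above safety levels. They also give each species its own MSY, by maximizing its catch over the equilibria of the whole ecosystem, and discuss these maxima as if one equilibrium delivered them all. In general none does: in their hake--anchovy model, the hake MSY requires that no anchovy be caught. Hence our question: \emph{which shares of all the maximum sustainable yields can be guaranteed at the same time?}

That the maxima conflict has long been known \citep{May}. The effects of MSY policies on interacting species are studied by \citet{Walters}, \citet{Matsuda} and \citet{Legovic}, and \citet{Farcas} compare multispecies versions of MSY by simulation. \citet{Hilborn} calls $80\%$ of MSY a \emph{pretty good yield}, a notion carried over to several species by \citet{Rindorf}. In viability theory, \citet{Gajardo} characterize and compute the Pareto front of sustainable thresholds for a given model and initial state. We know of no earlier sharp bound on the jointly attainable shares that holds whatever the values of the parameters.

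The largest common share is that of the bargaining solution of \citet{KS}. If the attainable yields formed a convex set, $n$ species could always obtain the share $1/n$. But a yield is the product of a biomass and an effort, and convexity fails.

We answer the question for models with concave per capita growth rates, such as Lotka--Volterra models, in which the safe equilibria form a bounded set and every species can be harvested separately and without limit. The initial state is left free. We describe exactly the shares that $n$ target species can obtain in every such ecosystem having at most $k$ intermediate species, the number of other species being arbitrary. For $n\geq2$, the best common share falls from $1/(4(n-1))$, when there is no intermediate species, to $1/n^2$, when $k\geq n/2-1$.

The proof mixes the equilibria that are optimal for each target with one more equilibrium, which raises one factor of every yield at once. Only the intermediate species prevent this last equilibrium from suiting all targets. By duality, choosing it becomes a question about the diagonal of a stochastic matrix of rank at most $k+1$, to which we apply a recent packing theorem of \citet{Lavi}.

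Section~\ref{sec:shares} introduces the models and states the main result. Section~\ref{sec:application} treats predator--prey couples, with figures for the Peruvian hake and anchovy. Section~\ref{sec:conclusion} discusses the limits of the analysis. Appendix~\ref{app:recalls} recalls two known tools, and Appendix~\ref{app:proofs} proves our results.

\section{Viable shares}
\label{sec:shares}

We first describe the models and their maximum sustainable yields. We then characterize the shares of these yields that are always viable, and relate them to the EVY.

\subsection{Concave biomass dynamical model}

There are $N$ species, with biomasses $x=(x_1,\dots,x_N)$ and harvesting efforts $v_i\geq0$. The dynamics is
\begin{equation}
x_i(t+1)=x_i(t)\Big(1+g_i\big(x(t)\big)-v_i(t)\Big),\qquad i=1,\dots,N,\quad t=0,1,\dots
\label{eq:model}
\end{equation}
where $g_i$ is the per capita growth rate. The catch of species $i$ is $v_i(t)x_i(t)$. Minimal biomass levels $B_i^\flat>0$ are given. Inequalities between vectors are componentwise.

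The effort that holds the state at $x$ is $v=g(x)$. The set of \emph{safe equilibria} and the \emph{equilibrium yields} are therefore
\[
\EE=\{x\geq B^\flat \mid g(x)\geq0\},\qquad Y_i(x)=x_i\,g_i(x).
\]

\begin{definition}
The ecosystem~\eqref{eq:model} is \emph{concave} if each $g_i$ is continuous and concave on $\{x\geq B^\flat\}$, and if $\EE$ is nonempty and bounded.
\end{definition}

The set $\EE$ is then compact and convex. We speak of a \emph{Lotka--Volterra food web} when $g$ is affine, $\partial g_i/\partial x_i\leq0$ for all $i$, and, for $i\neq j$, the coefficients $\partial g_i/\partial x_j$ and $\partial g_j/\partial x_i$ are both zero or have strictly opposite signs.

\subsection{Viable yields and maximum sustainable yields}

A vector $C^\flat\geq0$ of yields is \emph{viable} if some path of~\eqref{eq:model} satisfies
\begin{equation}
x_i(t)\geq B_i^\flat\quad\text{and}\quad v_i(t)x_i(t)\geq C_i^\flat\qquad\text{for all $i$ and all $t$.}
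\label{eq:constraints}
\end{equation}
In other words, the viability kernel of these constraints is not empty. The next statement is a form of Volterra's averaging principle; see \S\ref{app:average}.

\begin{proposition}
\label{pr:average}
In a concave ecosystem, $C^\flat$ is viable if and only if $Y(x)\geq C^\flat$ for some $x\in\EE$.
\end{proposition}

The \emph{maximum sustainable yield} of species $i$ is
\[
\MSY_i=\max_{x\in\EE}Y_i(x).
\]
This is the definition of \citet[\S2.5]{EVY}, with the safety levels built in. By Proposition~\ref{pr:average}, no policy that preserves all species, stationary or not, guarantees more of species $i$.

\begin{definition}
Let $T$ be a set of $n\geq1$ \emph{target species}. Positive numbers $(\theta_i)_{i\in T}$ are \emph{viable shares} if the vector given by $C_i^\flat=\theta_i\,\MSY_i$ for $i\in T$, and by $C_i^\flat=0$ otherwise, is viable.
\end{definition}

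Species outside $T$ must be preserved and may be harvested, but no catch is required of them.

\subsection{Resources, consumers and intermediate species}

\begin{definition}
Species $j$ is a \emph{resource} if $g_i$ is nondecreasing in $x_j$ for every $i\neq j$. If it is not a resource, it is a \emph{consumer} if $g_i$ is nonincreasing in $x_j$ for every $i$, including $i=j$. Any other species, targeted or not, is \emph{intermediate}.
\end{definition}

In a Lotka--Volterra food web, the intermediate species are those that both eat and are eaten. A web with two trophic levels has none. Neither has a community of mutualists, or of self-limited competitors.

\subsection{Shares that are viable in every ecosystem}

Given positive numbers $(\theta_i)_{i\in T}$, let
\[
\omega_i(s)=\frac{\sqrt{s^2+4\theta_i}-s}{2},\qquad s\in\RR,
\]
be the positive root $w$ of $w(w+s)=\theta_i$. Define the \emph{cost} of a nonempty group $G\subset T$ by
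\begin{equation}
\gamma(G)=\min_{s\geq0}\Big(s+\sum_{i\in G}\omega_i(s)\Big).
\label{eq:cost}
\end{equation}
For a group of one or two species, the minimum is at $s=0$, and $\gamma(G)=\sum_{i\in G}\sqrt{\theta_i}$.

The following theorem is our main result. It is proved in \S\ref{app:sufficient} and \S\ref{app:necessary}.

\begin{theorem}
\label{th:main}
Let $T$ be a set of $n\geq1$ targets, let $(\theta_i)_{i\in T}$ be positive numbers, and let $k\geq0$ be an integer. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The shares $(\theta_i)$ are viable in every concave ecosystem that contains the targets, and any number of other species, and has at most $k$ intermediate species.
\item[(b)] They are viable in every such ecosystem that is a Lotka--Volterra food web with at most $2n+k$ species.
\item[(c)] Every partition $\mathcal G$ of $T$ into at most $k+1$ groups satisfies
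\begin{equation}
\sum_{G\in\mathcal G}\gamma(G)\leq1.
\label{eq:criterion}
\end{equation}
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:criterion} involves no growth rate, interaction strength or safety level. To interpret it, note that $k$ intermediate biomasses can range over a simplex with $k+1$ vertices. In the worst ecosystems, each vertex favors one group of targets, and the members of a group compete with one another. Group $G$ obtains its shares only if its vertex receives a weight of at least $\gamma(G)$, and the weights add up to one.

For equal shares, the criterion is explicit. Put $c_0=0$, $c_1=1$, and $c_m=2\sqrt{m-1}$ for $m\geq2$.

\begin{corollary}
\label{co:equal}
Write $n=m(k+1)+b$ with $0\leq b\leq k$. The largest common share that is viable for $n$ targets in every concave ecosystem with at most $k$ intermediate species is
\[
\Theta(n,k)=\frac{1}{\big((k+1-b)\,c_m+b\,c_{m+1}\big)^2}.
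\]
In particular, $\Theta(n,k)=1/n^2$ if $n\leq2(k+1)$. If $n\geq2(k+1)$, then
\[
\Theta(n,k)\geq\frac{1}{4(k+1)(n-k-1)},
\]
with equality when $k+1$ divides $n$.
\end{corollary}

Here are some values of $1/\Theta(n,k)$, rounded when they are not integers.
\begin{center}
\begin{tabular}{c|cccccc}
 & $n=2$ & $n=3$ & $n=4$ & $n=5$ & $n=6$ & $n=10$\\ \hline
$k=0$ & 4 & 8 & 12 & 16 & 20 & 36\\
$k=1$ & 4 & 9 & 16 & 23.3 & 32 & 64\\
$k=2$ & 4 & 9 & 16 & 25 & 36 & 83.2
\end{tabular}
\end{center}

\subsection{Viable shares and ecosystem viable yields}

So far the initial state was free. Consider now a given state $x(0)\geq B^\flat$ such that $x_i(0)+Y_i(x(0))\geq B_i^\flat$ for all $i$. When $g(B^\flat)\geq0$, these are the states for which \citet{EVY} define the EVY, which here read
\[
E_i=\min\big\{Y_i(B^\flat),\; x_i(0)+Y_i(x(0))-B_i^\flat\big\}.
\]
If all species grow at the safety levels, every viable vector of yields can be approached from such a state.

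\begin{proposition}
\label{pr:transition}
Consider a concave ecosystem with $g_i(B^\flat)>0$ for all $i$, and a state $x(0)$ as above. Let $C^\flat$ be viable and let $0<\varepsilon<1$. Then some path starting from $x(0)$ stays above $B^\flat$ and, for each species $i$, provides a catch of at least $(1-\varepsilon)\min\{E_i,C_i^\flat\}$ every year, and of at least $(1-\varepsilon)^2C_i^\flat$ from some year on.
\end{proposition}

\section{Application to predator--prey couples and to the Peruvian hake--anchovy fisheries}
\label{sec:application}

With two targets, Corollary~\ref{co:equal} gives the share $1/4$. A predator and its prey do better when they make up the whole ecosystem.

\subsection{Viable shares for a predator--prey system}

Write $y$ for the prey and $z$ for the predator. The Lotka--Volterra model of \citet{EVY} has
\begin{equation}
g_y=(R-1)\Big(1-\frac yK\Big)-\alpha z,\qquad g_z=L-1+\beta y,
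\label{eq:LV}
\end{equation}
with $R>1$, $0<L<1$ and $K,\alpha,\beta>0$.

\begin{proposition}
\label{pr:golden}
\begin{enumerate}
\item[(i)] Consider a concave ecosystem made of one resource $y$ and one consumer $z$. Then all shares with $\theta_y+\sqrt{\theta_z}\leq1$ are viable, or all shares with $\sqrt{\theta_y}+\theta_z\leq1$ are viable.
\item[(ii)] The shares $(\theta_y,\theta_z)$ are viable in the model~\eqref{eq:LV}, for all parameters and safety levels such that $\EE\neq\emptyset$, if and only if $\theta_y+\sqrt{\theta_z}\leq1$.
\end{enumerate}
In both classes, the largest common share that is always viable is therefore $(3-\sqrt5)/2\approx0.382$.
\end{proposition}

The worst cases in~(ii) have a predator that barely persists on the unfished prey stock: the ratio $\delta=(1-L)/(\beta K)$ is close to one.

\subsection{Figures for the hake--anchovy couple}

We use the parameters fitted by \citet{EVY} to the years 1971--1981, and their safety levels. With biomasses in millions of tonnes, these are $R=2.25$, $L=0.945$, $K=37.285$, $\alpha=1.220$, $\beta=0.04845$, $B_y^\flat=7$ and $B_z^\flat=0.2$. They give the following rounded values.
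\begin{center}
\begin{tabular}{l|cc|cc|cc}
 & \multicolumn{2}{c|}{biomass} & \multicolumn{2}{c|}{annual yield} & \multicolumn{2}{c}{share of MSY}\\
equilibrium & anchovy & hake & anchovy & hake & anchovy & hake\\ \hline
anchovy MSY & 15.0 & 0.200 & 7.55 & 0.134 & 100\% & 31\%\\
hake MSY & 19.2 & 0.497 & 0 & 0.435 & 0\% & 100\%\\
safety levels (EVY) & 7.0 & 0.200 & 5.40 & 0.057 & 72\% & 13\%\\
best common share & 19.0 & 0.305 & 4.58 & 0.264 & 61\% & 61\%
\end{tabular}
\end{center}
The last line comes from eliminating $z$ between the two yield constraints, and maximizing numerically
\[
\theta(y)=\frac{(R-1)(1-y/K)}{\MSY_y/y+\alpha\,\MSY_z/(L-1+\beta y)}.
\]
Here $\delta\approx0.03$, so this couple is far from the worst case. Even so, no policy guarantees $80\%$ of both maxima. Note also that the first line exceeds the EVY for both species, and that Proposition~\ref{pr:transition} allows it to be approached from the 1971 state. These figures illustrate the theory and are not management advice.

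\section{Conclusion}
\label{sec:conclusion}

Bringing all stocks to MSY is in general impossible. For concave ecosystems, we have determined what can be promised instead when only the numbers of target and intermediate species are known. The limits we obtain apply to adaptive policies as well as to stationary ones.

The analysis has several restrictions. It is deterministic, and it lets the manager harvest every species separately, including those that are not targets. Shares are long-run guarantees, and transitions are covered only by Proposition~\ref{pr:transition}. The extremal webs contain species that are not targets, so better constants may hold when the whole web is prescribed, as Proposition~\ref{pr:golden} shows.

Finally, some assumption on the shape of the growth rates is needed for equilibria to provide a positive share. Take $g_y=1-y-z$ and $g_z=y^p$, with zero safety levels. Then $\MSY_y=1/4$ and $\MSY_z\geq1/(e(p+1))$. An equilibrium with common share $\theta$ has $y\leq1-\theta/4$, hence $\theta\leq e(p+1)(1-\theta/4)^p$. For any fixed $\theta>0$, this fails when $p$ is large.

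\appendix

\section{Recalls on time averages and on matrices of low rank}
\label{app:recalls}

We claim no novelty for the two tools below. Proofs are included to keep the paper self-contained.

\subsection{Time averages}
\label{app:average}

Averaging logarithmic growth rates goes back to Volterra; see \citet{HHJ} for difference equations.

\begin{proof}[Proof of Proposition~\ref{pr:average}]
If $x\in\EE$ and $Y(x)\geq C^\flat$, the stationary path with $v=g(x)$ satisfies~\eqref{eq:constraints}.

Conversely, take a path satisfying~\eqref{eq:constraints}. By~\eqref{eq:model}, it lies in $\{x\geq B^\flat\mid\min_ig_i(x)\geq-1\}$. This set is bounded, because another level set of the same closed concave function, namely $\EE$, is nonempty and bounded \citep[Corollary~8.7.1]{Rockafellar}. The function $h_i(x)=g_i(x)-C_i^\flat/x_i$ is concave, and
\[
h_i\big(x(t)\big)\geq g_i\big(x(t)\big)-v_i(t)=\frac{x_i(t+1)}{x_i(t)}-1\geq\log x_i(t+1)-\log x_i(t).
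\]
By Jensen's inequality, the mean $\bar x_\tau$ of $x(0),\dots,x(\tau-1)$ satisfies $h_i(\bar x_\tau)\geq\tau^{-1}\log(B_i^\flat/x_i(0))$. Any limit point $x$ of these means has $x\geq B^\flat$ and $h(x)\geq0$. Thus $x\in\EE$ and $Y(x)\geq C^\flat$.
\end{proof}

\subsection{The diagonal of a stochastic matrix}

The following packing result is due to \citet[Section~6]{Lavi}.

\begin{lemma}
\label{le:packing}
Let $S$ be a nonnegative $n\times n$ matrix of rank $r$ whose rows sum to one. Then $\{1,\dots,n\}$ can be partitioned into $r$ groups $G$, each satisfying $\sum_{i\in G}S_{ii}\leq1$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be the columns of $S$, and $W$ their span. Give each index $i$ a label $\ell(i)\in\{1,\dots,r\}$ and a sign $\sigma_i\in\{-1,0,1\}$, and put $\eta_a=\sum_{\ell(i)=a}\sigma_i\xi_i$. Choose the labels and signs that maximize $|\det(\eta_1,\dots,\eta_r)|$, computed in a fixed basis of $W$. The maximum is positive, since some $r$ columns are independent. So we can write $\xi_i=\sum_a\lambda_{ia}\eta_a$.

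Changing the label and sign of $i$ to $(a,\sigma)$ is a rank-one update. It multiplies the determinant by $1+\sigma\lambda_{ia}-\sigma_i\lambda_{i\ell(i)}$. By maximality, this factor is at most one for all $(a,\sigma)$. Hence
\[
m_i:=\max_a|\lambda_{ia}|=\sigma_i\lambda_{i\ell(i)}.
\]
The coefficient of $\eta_a$ in the identity $\eta_a=\sum_{\ell(i)=a}\sigma_i\xi_i$ then gives $\sum_{\ell(i)=a}m_i=1$. Finally,
\[
S_{ii}=\sum_a\lambda_{ia}(\eta_a)_i\leq m_i\sum_a|(\eta_a)_i|\leq m_i\sum_jS_{ij}=m_i,
\]
so the labels define the required partition.
\end{proof}

\section{Viable shares in concave ecosystem models}
\label{app:proofs}

In Theorem~\ref{th:main}, (a) plainly implies (b). We show that (c) implies (a), then that (b) implies (c). By Proposition~\ref{pr:average}, only equilibria need to be considered.

\subsection{Construction of a compromise equilibrium}
\label{app:sufficient}

Consider a concave ecosystem with at most $k$ intermediate species. Let $\pi(x)$ be the vector of their biomasses. Factor each yield as $Y_i=\varphi_i\psi_i$, where
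\[
(\varphi_i,\psi_i)=
\begin{cases}
(x_i,\,g_i)&\text{if $i$ is a consumer,}\\
(g_i,\,x_i)&\text{otherwise.}
\end{cases}
\]
Both factors are concave and nonnegative on $\EE$. Once $\pi(x)$ is fixed, all the factors $\psi_i$ can be maximized together. The argument is a lattice one, of the kind used by \citet{CV}.

\begin{lemma}
\label{le:best}
For every $q\in\pi(\EE)$, the set $\EE_q=\{x\in\EE\mid\pi(x)=q\}$ contains a point $x^0$ such that $\psi_i(x^0)\geq\psi_i(x)$ for all $x\in\EE_q$ and all $i$.
\end{lemma}

\begin{proof}
Let $x^0$ maximize, over the compact set $\EE_q$, the total biomass of resources minus that of consumers. Given $x\in\EE_q$, define $\hat x$ by $\pi(\hat x)=q$, by $\hat x_j=\max\{x_j,x_j^0\}$ for resources, and by $\hat x_j=\min\{x_j,x_j^0\}$ for consumers.

For each $i$, one of the points $x$ and $x^0$ has the same $i$-th coordinate as $\hat x$. We pass from that point to $\hat x$ by raising resources and lowering consumers other than $i$, so $g_i(\hat x)\geq0$. Thus $\hat x\in\EE_q$, and $\hat x=x^0$ by maximality. So $x^0$ has at least as much of each resource as $x$, and at most as much of each consumer. This gives $x_i^0\geq x_i$ if $i$ is not a consumer, and $g_i(x^0)\geq g_i(x)$ if it is.
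\end{proof}

\begin{proof}[Proof that (c) implies (a)]
For each $i\in T$, choose $x^i\in\EE$ with $Y_i(x^i)=\MSY_i$, and put $a_i=(1,\pi(x^i))$. These vectors span a space $V$ of dimension at most $k+1$, and generate a polyhedral cone $\mathcal K\subset V$. Let $\mu_0$ denote the first coordinate of $\mu\in V$.

\emph{Step 1: choice of the weights.} Let $\mathcal F$ be the set of families $f=(f_i)_{i\in T}$ of linear forms on $V$ such that
\[
f_i(a_j)\geq0\quad\text{for all }i,j\in T,\qquad\sum_{i\in T}f_i(a_j)=1\quad\text{for all }j\in T.
\]
This set is convex and compact, and it contains the family $f_i(\mu)=\mu_0/n$. On $[0,1]^T\times\mathcal F$, consider
\[
\Phi(s,f)=\sum_{i\in T}\big(s_if_i(a_i)+\omega_i(s_i)\big).
\]

Fix $f\in\mathcal F$. The matrix $S_{ji}=f_i(a_j)$ is nonnegative, has unit row sums, and has rank at most $k+1$. Lemma~\ref{le:packing} gives a partition $\mathcal G$ of $T$ into at most $k+1$ groups with $\sum_{i\in G}f_i(a_i)\leq1$. For each $G\in\mathcal G$, let $s_G$ attain the minimum in~\eqref{eq:cost}. By~(c), we have $s_G\leq\gamma(G)\leq1$. Setting $s_i=s_G$ for $i\in G$, we get
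\[
\Phi(s,f)\leq\sum_{G\in\mathcal G}\Big(s_G+\sum_{i\in G}\omega_i(s_G)\Big)=\sum_{G\in\mathcal G}\gamma(G)\leq1.
\]
Thus $\max_f\min_s\Phi\leq1$. The function $\Phi$ is continuous, convex in $s$ and affine in $f$, and both sets are compact and convex. By the minimax theorem, there is a single $s\in[0,1]^T$ with $\max_f\Phi(s,f)\leq1$. We fix it.

Linear programming duality gives
\[
\min\big\{\mu_0\mid\mu\in V,\ \mu-s_ia_i\in\mathcal K\text{ for all }i\in T\big\}=\max_{f\in\mathcal F}\sum_{i\in T}s_if_i(a_i).
\]
Here $f_i$ is the multiplier of the $i$-th constraint, and the program on the left is feasible, with $\mu=\sum_is_ia_i$. Let $\mu$ be optimal, and put $w_i=\omega_i(s_i)$ and $w_0=1-\sum_{i\in T}w_i$. The choice of $s$ gives
\begin{equation}
w_0\geq\mu_0\geq0,\qquad w_i(w_i+s_i)=\theta_i.
\label{eq:weights}
\end{equation}

\emph{Step 2: the additional equilibrium.} We claim that some $x^0\in\EE$ satisfies
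\begin{equation}
\mu_0\,\psi_i(x^0)\geq s_i\,\psi_i(x^i)\qquad\text{for all }i\in T.
\label{eq:boost}
\end{equation}
For each $i$, write $\mu=s_ia_i+\sum_j\rho_{ij}a_j$ with $\rho_{ij}\geq0$, so that $\mu_0=s_i+\sum_j\rho_{ij}$. If $\mu_0=0$, every $s_i$ vanishes and any $x^0\in\EE$ will do. Otherwise, write $\mu=\mu_0(1,q)$. For each $i$, the convex combination
\[
\tilde x^i=\frac1{\mu_0}\Big(s_ix^i+\sum_j\rho_{ij}x^j\Big)
\]
belongs to $\EE_q$. The point $x^0$ of Lemma~\ref{le:best} then satisfies $\psi_i(x^0)\geq\psi_i(\tilde x^i)\geq(s_i/\mu_0)\psi_i(x^i)$, because $\psi_i$ is concave and nonnegative on $\EE$.

\emph{Step 3: the compromise.} Let $x=w_0x^0+\sum_{i\in T}w_ix^i$, a point of $\EE$. For $i\in T$, concavity, nonnegativity, \eqref{eq:weights} and~\eqref{eq:boost} give
\[
\varphi_i(x)\geq w_i\varphi_i(x^i),\qquad
\psi_i(x)\geq w_i\psi_i(x^i)+w_0\psi_i(x^0)\geq(w_i+s_i)\psi_i(x^i).
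\]
Multiplying these inequalities, we obtain $Y_i(x)\geq\theta_i\,\MSY_i$.
\end{proof}

\subsection{Construction of the extremal food webs}
\label{app:necessary}

\begin{proof}[Proof that (b) implies (c)]
Let $G_0,\dots,G_p$ be a partition of $T$ into nonempty groups, with $p\leq k$. For $i\in G_a$, put $D_i=G_a\setminus\{i\}$ if $|G_a|\geq2$, and $D_i=\{i\}$ otherwise.

\emph{Step 1: a limit model.} The targets are top predators with biomasses $z_i$, $i\in T$. We add basal species $y_i$, $i\in T$, and species $u_1,\dots,u_p$, which makes $N=2n+p$ species. The growth rates are
\begin{align*}
g_{y_i}&=2-y_i-\sum_{j\in D_i}z_j-\sum_{a=1}^pu_a, & g_{z_i}&=y_i-1 && (i\in G_0),\\
g_{y_i}&=2-y_i-\sum_{j\in D_i}z_j, & g_{z_i}&=y_i+u_a-2 && (i\in G_a,\ a\geq1),
\end{align*}
and $g_{u_a}=\sum_{i\in G_0}y_i-1/2$ for $a\geq1$.\footnote{Multiplying all growth rates by the same positive constant changes neither the equilibria nor the shares. Mortality rates can thus be made smaller than one.} With the notation $u_0=1-\sum_{a\geq1}u_a$, we have
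\begin{equation}
g_{y_i}+g_{z_i}=u_a-\sum_{j\in D_i}z_j\qquad(i\in G_a,\ 0\leq a\leq p).
\label{eq:identity}
\end{equation}
Let $\EE^0=\{x\geq0\mid g(x)\geq0\}$. The inequalities $g_{y_i}\geq0$ show that $\EE^0\subset[0,2]^N$. Let $M_i$ be the maximum of $z_ig_{z_i}$ on $\EE^0$.

Take any $z\geq0$ and any $u$ for which the right-hand sides of~\eqref{eq:identity} are nonnegative. Then $0\leq u_a\leq1$ for all $a$. Choose each $y_i$ so that $g_{y_i}=0$. By~\eqref{eq:identity}, $g_{z_i}\geq0$, which implies $y_i\geq1$, and then $g_{u_a}\geq1/2$. We have thus built a point of $\EE^0$. This has two consequences.
\begin{itemize}
\item Let $i\in G_a$. Take $u_a=1$, with the other $u$'s and all $z_j$, $j\neq i$, equal to zero. If $|G_a|\geq2$, the choice $z_i=1$ gives $M_i\geq1$. If $|G_a|=1$, the choice $z_i=1/2$ gives $M_i\geq1/4$.
\item Take all $u_a=1/(p+1)$ and all $z_i$ small and positive, then lower each $y_i$ slightly. We get a \emph{strict} point, at which all biomasses and all growth rates are positive. By convexity, strict points are dense in $\EE^0$.
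\end{itemize}

\emph{Step 2: passage to food webs.} Let $\varepsilon>0$. Whenever one species appears in the growth rate of another, but not conversely, add the missing reciprocal term, with the opposite sign and a coefficient of absolute value $\varepsilon$. Set all safety levels to $\varepsilon$. The result is a Lotka--Volterra food web in which the $y_i$ are only eaten and the $z_i$ only eat. It has $p\leq k$ intermediate species.

The terms added to $g_{y_i}$ are nonpositive, so the safe equilibria still lie in $[0,2]^N$. Each strict point is a safe equilibrium for all small $\varepsilon$. Hence the ecosystem is concave for small $\varepsilon$, and the maximum sustainable yields of its targets satisfy $\liminf_{\varepsilon\to0}\MSY_i^\varepsilon\geq M_i$.

By~(b), for each small $\varepsilon$, some safe equilibrium provides the yields $\theta_i\,\MSY_i^\varepsilon$. A limit point of these equilibria, as $\varepsilon\to0$, belongs to $\EE^0$ and satisfies
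\begin{equation}
z_i\,g_{z_i}\geq\theta_iM_i\qquad\text{for all }i\in T.
\label{eq:limit}
\end{equation}

\emph{Step 3: the cost of each group.} We show that $u_a\geq\gamma(G_a)$ at this point. If $G_a=\{i\}$, then~\eqref{eq:identity} and~\eqref{eq:limit} give $u_a\geq0$ and
\[
\theta_i/4\leq z_i(u_a-z_i)\leq u_a^2/4,
\]
so $u_a\geq\sqrt{\theta_i}=\gamma(G_a)$. If $|G_a|=m\geq2$, put $s=u_a-\sum_{j\in G_a}z_j$. For $i\in G_a$, we get $z_i(z_i+s)\geq\theta_i$, hence $z_i\geq\omega_i(s)$. Therefore
\[
u_a\geq s+\sum_{i\in G_a}\omega_i(s)=\frac12\sum_{i\in G_a}\sqrt{s^2+4\theta_i}-\frac{m-2}{2}\,s.
\]
The last expression does not increase when $s$ is replaced by $|s|$, so it is at least $\gamma(G_a)$. Since $\sum_{a=0}^pu_a=1$, inequality~\eqref{eq:criterion} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{co:equal}}

Let all shares equal $\theta$, and let $G$ have $j\geq1$ members. As $s$ runs over $[0,\infty)$, the root $w=\omega_i(s)$ runs over $(0,\sqrt\theta]$, and $s=\theta/w-w$. Hence
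\[
\gamma(G)=\min_{0<w\leq\sqrt\theta}\Big(\frac\theta w+(j-1)w\Big)=c_j\sqrt\theta.
\]
Condition~(c) thus reads $\sqrt\theta\sum_ac_{n_a}\leq1$, for all nonnegative integers $n_0,\dots,n_k$ with sum $n$. The increments $1,\,1,\,2\sqrt2-2,\dots$ of the sequence $(c_j)$ are nonincreasing. So the sum is largest when the $n_a$ differ by at most one, which gives $\Theta(n,k)$.

If $n\leq2(k+1)$, these sizes are at most two, and the sum is $n$. If $n\geq2(k+1)$, they are at least two, and the Cauchy--Schwarz inequality bounds the sum by $2\sqrt{(k+1)(n-k-1)}$, with equality when the sizes are equal.\qed

\subsection{Proof of Proposition~\ref{pr:transition}}

Moving from $x$ to $x'$ in one year produces the catches $Y_i(x)-(x_i'-x_i)$, and is possible whenever these are nonnegative. As in \citet{EVY}, we move to $B^\flat$ in the first year, with catches of at least $E_i$.

Choose $x^*\in\EE$ with $Y(x^*)\geq C^\flat$, and put $x^\lambda=(1-\lambda)B^\flat+\lambda x^*$ for $0\leq\lambda\leq1-\varepsilon$. On $\EE$, the function $\sqrt{Y_i}$ is the geometric mean of two nonnegative concave functions, so it is concave. Hence
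\[
\sqrt{Y_i(x^\lambda)}\geq(1-\lambda)\sqrt{Y_i(B^\flat)}+\lambda\sqrt{C_i^\flat}.
\]
In particular, $Y_i(x^\lambda)\geq\min\{E_i,C_i^\flat\}$ and $Y_i(x^\lambda)\geq\varepsilon^2Y_i(B^\flat)>0$. Move along this segment in finitely many steps, so small that coordinate $i$ changes by at most $\varepsilon^3Y_i(B^\flat)$ per year. The catch made from $x^\lambda$ is then at least $(1-\varepsilon)Y_i(x^\lambda)$. Stay forever at the end point, where $Y_i\geq(1-\varepsilon)^2C_i^\flat$.\qed

\subsection{Proof of Proposition~\ref{pr:golden}}

(i) Let $x'=(y',z')$ and $x''=(y'',z'')$ maximize $Y_y$ and $Y_z$, respectively, on $\EE$. Lowering $z$ lowers neither growth rate, so we may take $z'=B_z^\flat$. For $0\leq w\leq1$, let $x=(y,z)=wx'+(1-w)x''$. By concavity and nonnegativity,
\[
y\geq wy',\quad g_y(x)\geq wg_y(x'),\quad z\geq(1-w)z'',\quad g_z(x)\geq(1-w)g_z(x'').
\]
If $y''\geq y'$, the first inequality improves to $y\geq y'$, and $x$ provides the shares $\big(w,(1-w)^2\big)$. If $y''<y'$, then $g_z(x')\geq g_z(x'')$, because also $z'\leq z''$. The last inequality then improves to $g_z(x)\geq g_z(x'')$, and $x$ provides the shares $(w^2,1-w)$. This is the stated alternative.

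(ii) Measure $y$ in units of $K$, and $z$ in units of $(R-1)/\alpha$. Up to positive constant factors, which do not affect shares,
\[
Y_y=y(1-y-z),\qquad Y_z=z(y-\delta),\qquad\delta=\frac{1-L}{\beta K}>0.
\]
On $\EE$, the prey biomass ranges over the interval $[\max\{B_y^\flat,\delta\},\,1-B_z^\flat]$. We may take for $y'$ the point of this interval nearest to $(1-B_z^\flat)/2$, and for $y''$ the point nearest to $(1+\delta)/2$, with $z''=1-y''$. Then $y''\geq y'$, so all shares with $\theta_y+\sqrt{\theta_z}\leq1$ are viable.

Conversely, let $0<\delta<1$, $B_y^\flat\leq\delta$ and $B_z^\flat=\varepsilon\leq(1-\delta)/2$. Then $\MSY_y\geq\delta(1-\delta-\varepsilon)$ and $\MSY_z=(1-\delta)^2/4$. Since $y\leq1$ on $\EE$, an equilibrium providing the shares $(\theta_y,\theta_z)$ satisfies
\[
1-y-z\geq\theta_y\,\delta(1-\delta-\varepsilon),\qquad
z+(y-\delta)\geq2\sqrt{z(y-\delta)}\geq(1-\delta)\sqrt{\theta_z}.
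\]
Add these inequalities and divide by $1-\delta$. Letting $\varepsilon\to0$, and then $\delta\to1$, gives $\theta_y+\sqrt{\theta_z}\leq1$.

Finally, the solution of $\theta+\sqrt\theta=1$ is $(3-\sqrt5)/2$.\qed

\end{document}
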